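# Average-case privacy breaches under independent priors: a composition threshold at $d^{-1/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomization mechanisms with finitely many outputs on databases of $d$ bits. A mechanism has *advantage* at most $\delta$ if, under every product prior, one observation multiplies the probability of guessing any predicate by at most $1+\delta$. We first characterize the advantage and show that it lies within a factor of order $\sqrt d$ of both total-variation differential privacy and security against arbitrary priors. We find the two asymptotically optimal constants. We next consider $n\ge2$ observations, with total budget $\Delta=n\delta$. Up to logarithmic factors in $d$, the largest resulting advantage is $\min\{1,\Delta+\Delta^{3/2}d^{1/4}\}$. The upper bound allows adaptively chosen mechanisms with budgets fixed in advance, and the lower bound repeats a single mechanism. Thus a budget $o(d^{-1/6})$ is always safe, while two observations of a mechanism with advantage $O(d^{-1/6}\log^2d)$ can reveal the majority bit of a uniform database. Finally, we show that any mechanism with polynomially many outputs and total-variation privacy parameter at most a small constant times $\delta^3/\log^5d$ can be simulated, up to error $d^{-2}$, from two observations of a mechanism with advantage at most $\delta$.

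**Keywords:** semantic security, quantitative information flow, differential privacy, composition, product priors.

## 1 Introduction

A semantic definition of privacy specifies which properties of the secret are protected and what the adversary may know beforehand. Boreale and Paolini [3] protect every predicate against every prior. They do so in four scenarios: worst or average case, with single or repeated observations. They also show that their worst-case notion becomes differential privacy (DP) when predicates concern one individual and priors make the individuals independent.

We ask what happens if only the priors are restricted. The adversary may know some records and hold separate beliefs about all the others, and no property of the database should become much easier to guess. In three of the four scenarios this gives nothing new (Remark 1). In the average case with one observation it gives a different measure, which we call the *advantage* $\alpha$. It raises three questions.

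1. How does $\alpha$ compare with DP and with security against arbitrary priors?
2. How does it grow under repeated observations?
3. What can a user learn from a mechanism with small $\alpha$?

The second question is the main one. The posterior after one observation need not be a product, so the guarantee cannot simply be applied again. Our results are as follows.

- The advantage is twice the largest mean absolute deviation, under a product prior, of the probability that a test accepts the output.
- The largest gaps between $\alpha$ and its two neighbouring measures are asymptotic to $(\pi/2)^{3/2}\sqrt d$ and $(2/\pi)^{1/2}\sqrt d$.
- Observations whose advantages have fixed bounds summing to $\Delta$ have joint advantage $O(\Delta\sqrt{\log d}+\Delta^{3/2}d^{1/4})$. Capped at 1, this is tight up to logarithmic factors for every number $n\ge2$ of equal budgets.
- Two observations of a mechanism with small advantage can reproduce any sufficiently private release with polynomially many outputs. For example, they can give the number of ones in the database to polylogarithmic accuracy.

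**Related work.** Against arbitrary priors, average-case security is determined by the total-variation diameter of the rows [3]. The complement of this diameter is the Bayes security of Chatzikokolakis et al. [7], whose composition theorem implies that the diameter is subadditive. The same holds for the distance between adjacent rows [15]. Combined with the Efron–Stein inequality, these facts give the bound $\Delta\sqrt d$ for our problem. That bound certifies budgets $o(d^{-1/2})$, whereas the right exponent turns out to be $1/6$.

Failure of composition is known for other prior-dependent definitions. Entropic security [12] protects all predicates of high-entropy secrets, and reusing a secret is a known danger in that setting [6]. For Pufferfish privacy [16], Bai et al. [2] give mechanisms that collapse in two runs, using one prior or a restricted family of priors. They point out that the instantiation with all product priors is DP and therefore composes. Our examples are secure on average for all product priors and all predicates at once. Nissim et al. [17] break the composition of post hoc generalization with logarithmically many algorithms, and that of its computational version with two. Cohen and Nissim [10] break it for security against singling out. The idea of hiding a release under a key derived from the data comes from these two works. To our knowledge, no composition law for $\alpha$ was known.

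We also borrow several techniques. Our keys are phases of random projections, as in [5]. Matching two weak views of a key resembles private-coin equality testing [1]. The upper bound reveals coordinates in random order, a standard localization process [9]. The arcsine path in the proof of Theorem 2 is familiar from fingerprinting codes [18].

**Structure of the paper.** Section 2 fixes notation. Section 3 characterizes the advantage, and Section 4 compares it with its neighbours. Section 5 gives the composition law, Section 6 concerns utility, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Databases and mechanisms

Let $\mathcal X=\{0,1\}^d$ with $d\ge2$. We write $N(x)=\sum_ix_i$, and $x^i$ for $x$ with bit $i$ flipped. A *subcube* is obtained by fixing some coordinates, and it always carries the uniform distribution. For a product prior, put $v_i=\operatorname{Var}X_i$ and $V=\sum_iv_i$.

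A *mechanism* $\mathcal R$ assigns to each $x$ a distribution $p_x=p(\cdot|x)$ on a finite set $\mathcal Y$. The mechanism $\mathcal R^n$ returns $n$ independent observations of the same $x$. A *test function* of $\mathcal R$ is a function $f(x)=\sum_yT(y)p(y|x)$ with $T:\mathcal Y\to[0,1]$. Its *deviation* under a prior $\mu$ is
$$\operatorname{dev}_\mu f=\min_t\mathbb E_\mu|f-t|.$$
This is a seminorm, the minimum is attained at any median, and $\operatorname{dev}f\le\mathbb E|f-\mathbb Ef|\le2\operatorname{dev}f$.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2 Guessing a predicate

Let $P_{succ}$ be the best probability of deciding from the output whether $X\in Q$, when $X\sim\mu$. Put
$$\operatorname{adv}(\mu,Q)=\frac{P_{succ}}{\max\{\mu(Q),\mu(Q^c)\}}-1\in[0,1].$$
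The leakage used in [3, Definition 3] is $\log_2(1+\operatorname{adv})$. We need two row distances:
$$\alpha_{\rm all}(\mathcal R)=\max_{x,x'}\tfrac12\|p_x-p_{x'}\|_1,\qquad \alpha_{\rm adj}(\mathcal R)=\max_{x,i}\tfrac12\|p_x-p_{x^i}\|_1 .$$
By [3, Theorem 2], the first is the supremum of $\operatorname{adv}$ over all priors and predicates. The second is the least $\eta$ for which $\mathcal R$ is $(0,\eta)$-DP. In particular, $\epsilon$-DP implies $\alpha_{\rm adj}\le\epsilon$.

## 3 Semantic security under independent priors

**Definition 1 (advantage).** *The* advantage $\alpha(\mathcal R)$ *is the supremum of $\operatorname{adv}(\mu,Q)$ over all $Q\subseteq\mathcal X$ and all product priors $\mu$, including those that fix some bits.*

*Remark 1.* For strictly positive mechanisms, product priors lead to familiar quantities in the other scenarios of [3].

- The worst-case level is unchanged. Take $Q=\{x\}$ and full-support product priors tending to the point mass at $x'$. Then $p(Q|y)/p(Q)\to p(y|x)/p(y|x')$.
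- The worst-case rate is unchanged. Take the uniform prior and $Q=\mathcal X\setminus\{x'\}$. After $n$ copies of $y$, the posterior of $Q^c$ is $p(y|x')^n/\sum_xp(y|x)^n$.
- The average-case rate becomes the largest Chernoff information of two adjacent rows. Every nontrivial predicate separates an adjacent pair in the support, and a prior supported on one such pair is a product.

The advantage has the following operational form.

**Theorem 1.** *$\alpha(\mathcal R)=2\max_{\mu,f}\operatorname{dev}_\mu f$, where $\mu$ ranges over product priors and $f$ over test functions of $\mathcal R$.*

Priors on adjacent pairs give $\alpha_{\rm adj}\le\alpha$, and clearly $\alpha\le\alpha_{\rm all}$. Theorem 1 also gives *convexity*. If a mechanism is drawn at random, independently of $x$, and announced along with its output, then the resulting advantage is at most the average advantage.

*Example 1.* Publish each record independently with probability $q$. Then $\alpha_{\rm adj}=q$ and $\alpha_{\rm all}=1-(1-q)^d$. The maximal correlation between a record and its published value is at most $\sqrt q$, and for independent pairs the joint maximal correlation is the largest individual one [19]. Hence $\operatorname{Var}f\le q/4$ and $\alpha\le\sqrt q$. A small random sample can therefore have small $\alpha$ while $\alpha_{\rm all}$ is close to 1.

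## 4 Average-case security vs. differential privacy

The ratio $\alpha_{\rm all}/\alpha_{\rm adj}$ can be as large as $d$. The advantage splits this gap into two factors of order $\sqrt d$.

**Theorem 2.** *As $d\to\infty$, with suprema over mechanisms whose rows are not all equal,*
$$\sup\frac{\alpha_{\rm all}}{\alpha}\sim\Big(\frac\pi2\Big)^{3/2}\sqrt d,\qquad \sup\frac{\alpha}{\alpha_{\rm adj}}\sim\Big(\frac2\pi\Big)^{1/2}\sqrt d .$$

In particular, advantage $o(d^{-1/2})$ against product priors implies vanishing advantage against every prior.

## 5 Security under repeated observations

### 5.1 The upper bound

An *adaptive composition with budgets $\delta_1,\dots,\delta_n$* has $n$ rounds. Round $j$ runs a mechanism $\mathcal R^h$ on $x$ with fresh randomness. This mechanism is determined by the list $h$ of previous outputs and satisfies $\alpha(\mathcal R^h)\le\delta_j$. The budgets do not depend on $h$, and the whole transcript is released.

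**Theorem 3.** *An adaptive composition with total budget $\Delta=\sum_j\delta_j$ has advantage at most*
$$C\big(\Delta\sqrt{\log d}+\Delta^{3/2}d^{1/4}\big).$$

The proof compares the real interaction with one in which $s$ of the records are resampled in every round. Apart from the term $\Delta\sqrt{\log d}$, the comparison costs $\Delta^2\sqrt s$. The resampled interaction has deviation $O(\Delta\sqrt{d/s})$, and these two terms balance at $s=\sqrt d/\Delta$.

### 5.2 The lower bound

We hide a release under a long key that varies slowly with the database. Given $a_1,\dots,a_d\in\mathbb R^K$, the *key* of $x$ is $\kappa(x)=\sum_ix_ia_i$, read modulo $2\pi$.

**Definition 2 (locked mechanism).** *Let $\mathcal M$ have output set $B$, and let $0<\gamma\le1/2$. On input $x$, the mechanism $\operatorname{Lock}(\mathcal M,\gamma)$ draws a* message *$b$ from $\mathcal M$ and an independent uniform table $\omega\in\{\pm1\}^{B\times\{1,\dots,K\}}$. It outputs $\omega$ and pairs $Z_1,\dots,Z_K\in\{\pm1\}^2$. Given $x,b,\omega$, these $2K$ signs are independent, with*
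$$\mathbb EZ_j=\gamma\,\omega(b,j)\,\big(\cos\kappa_j(x),\sin\kappa_j(x)\big).$$

If the prior has small total variance, the distribution of the message hardly depends on $X$. If it has large total variance, the key is close enough to uniform to mask the message. Two outputs, however, can be compared without knowing the key.

**Proposition 1.** *Let $\ell\ge\log d$ and $1\le K\le d$ be integers. There are vectors $a_i$ such that the following hold for all $\gamma,\gamma'\in(0,1/2]$ and all $\mathcal M,\mathcal M'$ whose output sets $B,B'$ have size at most $e^\ell/d$.*

1. *$\alpha(\operatorname{Lock}(\mathcal M,\gamma))\le C\ell^{3/2}\big(\gamma+\alpha_{\rm adj}(\mathcal M)\sqrt K\big)$.*
2. *Given independent outputs of $\operatorname{Lock}(\mathcal M,\gamma)$ and $\operatorname{Lock}(\mathcal M',\gamma')$ on any common input, a fixed decoder recovers both messages except with probability at most $|B||B'|e^{-K\gamma^2\gamma'^2/32}$.*

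Mixing a weak lock that carries no message with a rarer, stronger lock that carries one bit matches Theorem 3.

**Theorem 4.** *Let $n\ge2$, $0<\delta\le1$ and $\Delta=n\delta$. There is a mechanism with $\alpha(\mathcal R)\le\delta$ and*
$$\alpha(\mathcal R^n)\ge c\min\Big\{1,\ \Delta+\frac{\Delta^{3/2}d^{1/4}}{\log^{9/4}d}\Big\}.$$

Up to logarithmic factors in $d$, there are thus three regimes, the same for every $n\ge2$.

| Total budget | Largest joint advantage |
|---|---|
| $\Delta\le d^{-1/2}$ | $\Delta$ |
| $d^{-1/2}\le\Delta\le d^{-1/6}$ | $\Delta^{3/2}d^{1/4}$ |
| $\Delta\ge d^{-1/6}$ | $1$ |

## 6 Utility of two observations

If $\alpha(\mathcal R)\le\delta$, anything computed from $\mathcal R^2$ has $\alpha_{\rm adj}\le2\delta$. The converse holds with a cubic loss and logarithmic factors.

**Theorem 5.** *Let $\mathcal M$ have output set $B$, let $\ell=\lceil\log(d|B|)\rceil$, and let $0<\delta\le1$. If $\alpha_{\rm adj}(\mathcal M)\le c\,\delta^3/\ell^5$, there are a mechanism $\mathcal R$ with $\alpha(\mathcal R)\le\delta$ and a decoder with the following property. On every input, the decoded output of $\mathcal R^2$ is within total variation $d^{-2}$ of the output of $\mathcal M^2$.*

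*Example 2.* The truncated geometric mechanism for $N(x)$ is $\epsilon$-DP, has $d+1$ outputs and has expected error $O(1/\epsilon)$. Fix $\delta=0.01$. Theorem 5 gives a mechanism whose single output improves no predicate's guessing probability by more than 1%, under any product prior. Yet on every database, two outputs determine $N(x)$ to within $O(\log^5d)$ with probability at least $0.99-d^{-2}$.

**Corollary 1.** *Adaptive compositions with total budget $o(d^{-1/6})$ have advantage $o(1)$. There are mechanisms with advantage $O(d^{-1/6}\log^2d)$ for which two observations reveal the majority bit of a uniform database with probability $1-o(1)$.*

## 7 Conclusion and further work

Average-case security for all predicates and all product priors supports a privacy budget, but only up to about $d^{-1/6}$. Slightly above that level, a second observation can remove the protection entirely.

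We have not determined the exact logarithmic factors, and our key vectors come from a random choice. It would also be interesting to find the composition law for mechanisms that depend on the database only through $N(x)$.

## Appendix: proofs

### A.1 Tools

We use the following standard facts. Here $G$ is a standard normal variable.

- **(F1)** Under a product prior, $\operatorname{Var}f\le\sum_iv_i\,\mathbb E(f(X)-f(X^i))^2$ (Efron–Stein [4]).
- **(F2)** If $\mathbb E|f-\mathbb Ef|\le\delta$ on every subcube, then $\operatorname{Var}f\le C\delta^2$ on every subcube (the dyadic John–Nirenberg inequality [13]).
- **(F3)** For independent uniform signs $\varepsilon_i$, $|w|\le C\,\mathbb E|\sum_i\varepsilon_iw_i|$ (Khintchine [4]).
- **(F4)** Suppose that $\sum_i(f(x)-f(x^i))^2\le\sigma^2$ throughout a cube, or that $f$ is $\sigma$-Lipschitz on $(\mathbb R/2\pi\mathbb Z)^K$. Then, under the uniform measure, $\|f-\mathbb Ef\|_{L^q}\le C\sigma\sqrt q$ for $q\ge2$ [4]. The torus case follows from Gaussian concentration by a coordinatewise Lipschitz map.
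- **(F5)** Under a product prior, $N-\mathbb EN$ and $\sqrt V\,G$ can be coupled at expected distance at most $C$ (the $L^1$ Berry–Esseen theorem [8]).
- **(F6)** A standard Gaussian $K\times k$ matrix has norm above $\sqrt K+\sqrt k+t$ with probability at most $e^{-t^2/2}$ [11].
- **(F7)** For positive semidefinite matrices, the entrywise product satisfies $\|A\circ A'\|\le\|A\|\max_iA'_{ii}$ (Schur [14]).

**Lemma 1.** *For each product prior $\mu$ there is a random subcube $\mathcal C$, of expected dimension $2V$, such that $\operatorname{dev}_\mu f\le2\,\mathbb E\operatorname{dev}_{\mathcal C}f$ for all $f$.*

*Proof.* Let $\mathcal C$ be the smallest subcube containing two independent samples $X,X'$. Coordinate $i$ is free with probability $2v_i$. Given $\mathcal C$, each sample is uniform on it. Hence $\operatorname{dev}_\mu f\le\mathbb E|f(X)-f(X')|\le2\,\mathbb E\operatorname{dev}_{\mathcal C}f$. ∎

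### A.2 Proof of Theorem 1

By symmetry assume $\mu(Q)\le1/2$, and put $\sigma=2\cdot1_Q-1$. Guessing $Q$ with probability $T(y)$ succeeds with probability $\mu(Q^c)+\mathbb E[f\sigma]$. For a median $t\ge0$ of $f$, we have $\mathbb E[f\sigma]\le\mathbb E[(f-t)\sigma]\le\operatorname{dev}_\mu f$. Dividing by $\mu(Q^c)\ge1/2$ gives the upper bound.

Conversely, fix a nonconstant test function $f$. Among the product priors maximizing $\operatorname{dev}_\mu f$, choose one with the most fixed bits, and let $t$ be a median.

Suppose that $\mu(f>t)$ and $\mu(f<t)$ are both below $1/2$, and vary the mean of one unfixed bit. The values for which $t$ remains a median form a closed interval with the current value in its interior. On this interval the deviation equals $\mathbb E|f-t|$. This is affine with an interior maximum, hence constant. By the choice of $\mu$, an endpoint of the interval cannot be 0 or 1. So at an endpoint one of the two probabilities equals $1/2$.

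In either case, some maximizing prior gives measure $1/2$ to $Q=\{f>t\}$ or to $Q=\{f\ge t\}$. For this predicate $\mathbb E[f\sigma]=\mathbb E|f-t|$, so $\operatorname{adv}\ge2\operatorname{dev}f$. ∎

### A.3 Proof of Theorem 2

*First ratio, upper bound.* Choose a test function and two inputs attaining $\alpha_{\rm all}$. Restrict to the subcube they span, of dimension $h\le d$, and relabel so that $f(\mathbf1)-f(\mathbf0)=\alpha_{\rm all}$. Let $\mu_\varphi$ give every bit mean $\theta=\sin^2\varphi$, for $0\le\varphi\le\pi/2$, and put $u_t(\varphi)=\mu_\varphi(f>t)$. If $\bar N$ is the standardized count, then
$$\int\min\{u_t,1-u_t\}\,dt=\operatorname{dev}_{\mu_\varphi}f\le\frac\alpha2,\qquad u_t'(\varphi)=2\sqrt h\;\mathbb E[1_{f>t}\bar N].$$

Let $I(u)$ be the normal density at the $u$-quantile. It is the maximum of $\mathbb E[1_EG]$ over events of probability $u$. Fix $\tau\in(0,1/2)$. By (F5) there is $m=m(\tau)$ such that
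$$u_t'\le2\sqrt h\,(I(u_t)+\tau)\qquad\text{whenever }m\le h\theta\le h-m.$$

If $h\le2m$, then $\alpha_{\rm all}\le2m\alpha$. Otherwise, $\mathbb E|f-f(\mathbf0)|\le m\alpha$ at the left end of this range, and $\mathbb E|f-f(\mathbf1)|\le m\alpha$ at the right end. Take $t$ with $f(\mathbf0)+m\alpha/\tau\le t\le f(\mathbf1)-m\alpha/\tau$. By Markov's inequality, $u_t$ passes from at most $\tau$ to at least $1-\tau$ across the range. Therefore
$$\int_0^{\pi/2}\min\{u_t,1-u_t\}\,d\varphi\ge\frac{J_\tau}{2\sqrt d},\qquad J_\tau=\int_\tau^{1-\tau}\frac{\min\{u,1-u\}}{I(u)+\tau}\,du .$$
Integrating over these $t$ gives $\alpha_{\rm all}/\alpha\le\pi\sqrt d/(2J_\tau)+2m/\tau$. Finally, $J_\tau\to\mathbb E|G|=\sqrt{2/\pi}$ as $\tau\to0$.

*First ratio, lower bound.* Let $\psi(a)=\frac2\pi\arcsin\sqrt a$, with the argument first clipped to $[\tau,1-\tau]$. Output a bit with mean $\psi(N/d)$. For any product prior, put $\theta=\mathbb EN/d$, so that $V\le d\theta(1-\theta)$. Taylor's theorem gives
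$$|\psi(a)-\psi(\theta)|\le1_{\theta\in[\tau/2,\,1-\tau/2]}\frac{|a-\theta|}{\pi\sqrt{\theta(1-\theta)}}+C_\tau(a-\theta)^2 .$$
By (F5), $\mathbb E|N-\mathbb EN|\le\sqrt{2V/\pi}+C$. Theorem 1 then yields $\alpha\le(2/\pi)^{3/2}d^{-1/2}+O_\tau(1/d)$. On the other hand, $\alpha_{\rm all}=\psi(1)-\psi(0)\to1$ as $\tau\to0$.

*Second ratio.* Under a product prior, the Doob martingale differences $D_i$ of $f/\alpha_{\rm adj}$ satisfy $|D_i|\le1$ and have conditional variance at most $1/4$. The functions $\psi_k(t)=\mathbb E|t+\sqrt k\,G/2|$ are convex, with $|\psi_k'''|\le C/k$. Two Taylor expansions give
$$\mathbb E[\psi_k(t+D_i)\mid X_1,\dots,X_{i-1}]\le\psi_k(t)+\tfrac18\psi_k''(t)+C/k\le\psi_{k+1}(t)+C'/k .$$
Start from $|t|\le\psi_1(t)$ and remove the differences from last to first. This gives $\mathbb E|\sum_iD_i|\le\sqrt{(d+1)/2\pi}+C\log d$, and the upper bound follows from Theorem 1.

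A bit with mean $N/d$ attains it. This mechanism has $\alpha_{\rm adj}=1/d$, and the uniform prior gives $\alpha\ge2\,\mathbb E|N-d/2|/d\sim\sqrt{2/(\pi d)}$. ∎

### A.4 Proof of Theorem 3

**Lemma 2.** *Let $\alpha(\mathcal R)\le\delta$ and let $\mathcal C$ be a subcube of dimension $k$. For each free coordinate $i$, put $D_i=\mathbb E_{\mathcal C}[(2X_i-1)p_X]\in\mathbb R^{\mathcal Y}$. Then:*

(a) $\|D_i\|_1\le\delta$;

(b) $\big(\sum_i\langle T,D_i\rangle^2\big)^{1/2}\le C\delta$ *for every* $T:\mathcal Y\to[0,1]$;

(c) $\sum_y\big(\sum_iD_i(y)^2\big)^{1/2}\le C\delta\sqrt k$.

*Proof.* Part (a) follows from $\alpha_{\rm adj}\le\delta$. By Theorem 1 and (F2), every test function has variance at most $C\delta^2$ on $\mathcal C$. Bessel's inequality gives (b).

For any signs $\varepsilon_i$, the entries of $\sum_i\varepsilon_iD_i$ sum to zero. So (b) and Cauchy–Schwarz give
$$\Big\|\sum_i\varepsilon_iD_i\Big\|_1=2\max_T\sum_i\varepsilon_i\langle T,D_i\rangle\le C\delta\sqrt k.$$
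Average over the signs and apply (F3) to each $y$ to obtain (c). ∎

We may assume $0<\Delta^3\sqrt d\le1$, since the theorem is otherwise trivial. Put $s=\lceil\sqrt d/\Delta\rceil$. Then $\Delta\le1$, $s\le2\sqrt d/\Delta$ and $(s+1)\Delta^4\le3$.

Fix a test $T$ on transcripts, with test function $g$. For a subcube $\mathcal C$, let $L^h$ be the average over $\mathcal C$ of the rows of $\mathcal R^h$, and let $D_i^h$ be as in Lemma 2. Writing $y^j=(y_1,\dots,y_j)$, define
$$\Psi(\mathcal C)=\sum_{y^n}T(y^n)\prod_{j=1}^nL^{y^{j-1}}(y_j),\qquad\text{so that }\Psi(\{x\})=g(x).$$

Fixing a free coordinate $i$ replaces each $L^h$ by $L^h\pm D_i^h$. Expand the product, and let $\Psi_{J,i}$ be the term that uses $D_i$ exactly in the rounds of $J$. The new value is $\Psi(\mathcal C)+e_i\pm o_i$, where $e_i$ collects the nonempty $J$ of even size and $o_i$ those of odd size.

**Lemma 3.** *If $\mathcal C$ has dimension $k\le s+1$, then*
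$$|e_i|\le\Delta^2,\qquad\Big|\sum_ie_i\Big|\le C\Delta^2\sqrt k,\qquad\sum_io_i^2\le C\Delta^2 .$$

*Proof.* Summing from the last round backwards and using (a) gives $|\Psi_{J,i}|\le\prod_{j\in J}\delta_j$. So the terms with $|J|=m$ total at most $\Delta^m/m!$, which proves the first claim.

Let $J=\{j\}$. Summing over the later rounds turns $T$ into a $[0,1]$-valued function of $y_j$, depending on the history but not on $i$. The earlier rounds average over histories. Thus $(\Psi_{J,i})_i$ is a convex combination of vectors covered by (b), and its norm is at most $C\delta_j$. Adding the higher odd terms gives $|(o_i)_i|\le C\Delta+\Delta^3\sqrt k\le C'\Delta$.

Now let $J=\{j,j'\}$ with $j<j'$. Apply the same reasoning to the rounds after $j$. It shows that $\Psi_{J,i}$ is an average, over histories $h$ of length $j-1$, of $\sum_yD_i^h(y)u_i(h,y)$, where $|u(h,y)|\le C\delta_{j'}$. Cauchy–Schwarz in $i$ and (c) give $|\sum_i\Psi_{J,i}|\le C\delta_j\delta_{j'}\sqrt k$. The higher even terms contribute at most $k\Delta^4\le\sqrt3\,\Delta^2\sqrt k$. ∎

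*Small subcubes.* Let $\mathcal C$ have dimension at most $s$. Reveal the free coordinates of a uniform $X\in\mathcal C$ in a uniformly random order, and follow the value of $\Psi$ from $\Psi(\mathcal C)$ to $g(X)$.

Suppose $k$ coordinates remain. By Lemma 3, the next increment has conditional mean at most $C\Delta^2/\sqrt k$ in absolute value, and conditional second moment at most $\Delta^4+C\Delta^2/k$. Sum the conditional means, and use orthogonality for the centred increments. This gives
$$\mathbb E_{\mathcal C}|g-\Psi(\mathcal C)|\le C\big(\Delta^2\sqrt s+\Delta\sqrt{\log d}\big)\le C'\big(\Delta^{3/2}d^{1/4}+\Delta\sqrt{\log d}\big).\tag{1}$$

*Large subcubes.* Now work in a subcube of dimension $d'>s$. For a set $I$ of $s$ free coordinates, let $\mathcal C(I,x)$ be the subcube through $x$ with free set $I$, and put $g_I(x)=\Psi(\mathcal C(I,x))$.

For a free coordinate $i\notin I$, we have $|g_I(x)-g_I(x^i)|=2|o_i|$, with $o_i$ computed in $\mathcal C(I\cup\{i\},x)$. Apply (F1), average over $I$, and regroup by $I'=I\cup\{i\}$:
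$$\mathbb E_I\operatorname{Var}g_I\le\frac{d'-s}{s+1}\;\mathbb E_{I',X}\sum_{i\in I'}o_i^2\le\frac{C\Delta^2d}{s}\le C\Delta^3\sqrt d .$$
Hence some $I$ has $\operatorname{dev}g_I\le C\Delta^{3/2}d^{1/4}$. Inequality (1) bounds $\mathbb E|g-g_I|$.

So $\operatorname{dev}g$ obeys the claimed bound on every subcube. Lemma 1 and Theorem 1 finish the proof. ∎

### A.5 Proof of Proposition 1

Put $\rho=4\ell\sqrt K$ and $\Lambda=\{-4\ell,\dots,4\ell\}^K$, so that $|z|\le\rho$ for $z\in\Lambda$. Let $V_0=C_0\ell\rho^2$, with $C_0$ a large absolute constant. Integrals over the torus are normalized.

**Lemma 4.** *There are $a_1,\dots,a_d\in\mathbb R^K$ with the following properties.*

(i) *All entries are at most $C\sqrt\ell/\rho$ in absolute value. Any $k$ of the vectors form a matrix of norm at most $C(\sqrt K+\sqrt{\ell k})/\rho$.*

(ii) *For each product prior with $V\ge V_0$ there is a random vector $\xi$, independent of $X$, such that $\mathbb E|\xi|\le4\ell$ and $\mathbb EP(\kappa(X)+\xi)\le2\int P$ for every nonnegative trigonometric polynomial $P$ with frequencies in $\Lambda$.*

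*Proof.* Take independent centred Gaussian entries of variance $\rho^{-2}$. There are at most $e^{2\ell}$ entries and at most $e^{\ell k}$ sets of $k$ vectors. By Gaussian tails and (F6), property (i) holds with probability at least $1/2$ when $C$ is large.

Let $\tau=1/500$, $r=2\ell$ and $m=3\ell K$. Call an index $i$ *blind* to $z\in\Lambda\setminus\{0\}$ if $\langle z,a_i\rangle$ is within $\tau|z|/\rho$ of $2\pi\mathbb Z$. Call a sequence in $\Lambda\setminus\{0\}$ *spread* if each term $z_t$ is at distance at least $|z_t|/2$ from the span of the earlier terms.

Fix a spread sequence of length $r$. Given the earlier inner products, $\langle z_t,a_i\rangle$ is Gaussian with standard deviation $\sigma\ge|z_t|/(2\rho)$. Its density modulo $2\pi$ is at most
$$\frac1{\sigma\sqrt{2\pi}}+\frac1{2\pi}\le\frac{\rho}{|z_t|}.$$
So the conditional probability of blindness is at most $2\tau$. Hence $i$ is blind to at least $r/2$ terms with probability at most $2^r(2\tau)^{r/2}\le e^{-2r}$.

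The probability that some spread sequence of length $r$ has $m$ such indices is at most $|\Lambda|^rd^me^{-2rm}$. Since $|\Lambda|\le e^m$ and $d\le e^{r/2}$, this is at most $e^{-rm/2}<1/2$. Fix vectors that satisfy (i) and avoid this event.

Now take a product prior with $V\ge V_0$. Call $z$ *weak* if the indices blind to it have total variance above $3V/4$. Suppose there were a spread sequence of $r$ weak vectors. By averaging, the indices blind to at least half of its terms would have total variance above $V/2$. Since $v_i\le1/4$, there would be more than $2V\ge m$ of them, which is excluded.

So a maximal spread sequence of weak vectors spans a subspace $U$ of dimension less than $r$. By maximality, every weak $z$ satisfies $|\Pi_Uz|^2\ge\frac34|z|^2$, where $\Pi_U$ is the orthogonal projection. Let $\xi$ be centred Gaussian with covariance $8\ell\,\Pi_U$. Then $\mathbb E|\xi|\le4\ell$, and $|\mathbb Ee^{\mathrm i\langle z,\xi\rangle}|\le e^{-3\ell|z|^2}$ for weak $z$. For every other nonzero $z\in\Lambda$, and $C_0$ large,
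$$|\mathbb Ee^{\mathrm i\langle z,\kappa(X)\rangle}|\le\exp\Big(-\sum_iv_i(1-\cos\langle z,a_i\rangle)\Big)\le\exp\Big(-\frac{V\tau^2|z|^2}{2\pi^2\rho^2}\Big)\le e^{-3\ell|z|^2}.$$

The characteristic function of $\kappa(X)+\xi$ therefore has absolute sum at most $(1+3e^{-3\ell})^K\le2$ over $\Lambda$, because $K\le e^\ell$. Every Fourier coefficient of a nonnegative $P$ has modulus at most $\int P$. This proves (ii). ∎

**Lemma 5.** *Let $T:\{\pm1\}^{2K}\to[0,1]$. For $m\in[-\frac12,\frac12]^{2K}$, let $H(m)$ be its expectation under independent signs with means $m$. Then $H$ is 1-Lipschitz. If $m$ and all the points $m+w_i$ lie in this box, $|w_i|\le\beta$, and $W$ has columns $w_i$, then*
$$\sum_i\big(H(m+w_i)-H(m)\big)^2\le2e^{2\beta^2}\|W\|^2 .$$

*Proof.* Expand $T$ in the orthonormal basis $\prod_{j\in J}(Z_j-m_j)/\sqrt{1-m_j^2}$. With $\tilde w(j)=w(j)/\sqrt{1-m_j^2}$,
$$H(m+w)-H(m)=\sum_{J\ne\emptyset}\hat T_J\prod_{j\in J}\tilde w(j),\qquad\sum_{J\ne\emptyset}\hat T_J^2\le\tfrac14 .$$
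The linear terms show that $|\nabla H|\le1$.

Let $A$ be the Gram matrix of the $\tilde w_i$, so $\|A\|\le2\|W\|^2$ and $A_{ii}\le2\beta^2$. For a unit vector $u$, Cauchy–Schwarz and (F7) give
$$\Big(\sum_iu_i\big(H(m+w_i)-H(m)\big)\Big)^2\le\sum_{J\ne\emptyset}\Big(\sum_iu_i\prod_{j\in J}\tilde w_i(j)\Big)^2\le\sum_{q\ge1}\frac{u^{\top}A^{\circ q}u}{q!}\le\|A\|e^{2\beta^2}.$$
Maximize over $u$. ∎

*Proof of Proposition 1(1).* By convexity we may fix $\omega$. Let $m_b(\kappa)$ be the vector of means in Definition 2. A test function has the form
$$f(x)=\sum_b\mathcal M(b|x)F_b(\kappa(x)),\qquad F_b=H\circ m_b.$$
Each $F_b$ is $\gamma$-Lipschitz and has degree at most 2 in each angle. Changing a sign shifts an angle by $\pi$, so the $F_b$ are translates of each other. They therefore share a torus mean $t$.

Suppose first that $V\ge V_0$. Apply Lemma 4(ii) to $P=\sum_b(F_b-t)^{2\ell}$, and bound $\int P$ by (F4). This gives
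$$\operatorname{dev}f\le\mathbb E\max_b|F_b(\kappa(X))-t|\le\gamma\,\mathbb E|\xi|+(2|B|)^{1/(2\ell)}C\gamma\sqrt\ell\le C'\gamma\ell .$$

Suppose next that $V<V_0$, and consider a subcube $\mathcal C$ of dimension $k$. For $x\in\mathcal C$ and each free $i$, put $w_i=m_b(\kappa(x^i))-m_b(\kappa(x))$. By Lemma 4(i), $|w_i|\le\gamma|a_i|\le C$.

The Jacobian of $m_b$ is $\gamma$ times an isometry. The second-order remainder in $W$ has Frobenius norm at most $C\gamma\sqrt{kK}\,\ell/\rho^2\le C\gamma\sqrt k/\rho$. Hence Lemma 4(i) gives $\|W\|\le C\gamma(1+\sqrt{\ell k}/\rho)$.

Let $t_b=\mathbb E_{\mathcal C}F_b(\kappa(X))$. Lemma 5 and (F4), with $q=2\ell$, give
$$\mathbb E_{\mathcal C}\max_b|F_b(\kappa(X))-t_b|\le C\gamma\sqrt\ell\,\big(1+\sqrt{\ell k}/\rho\big).$$
The function $\sum_b\mathcal M(b|x)t_b$ is a test function of $\mathcal M$. By (F1), its deviation on $\mathcal C$ is at most $\alpha_{\rm adj}(\mathcal M)\sqrt k$. The sum of these two bounds controls $\operatorname{dev}_{\mathcal C}f$. In Lemma 1 we have $\mathbb E\sqrt k\le\sqrt{2V_0}=C\sqrt\ell\,\rho=4C\ell^{3/2}\sqrt K$, and the claim follows from Theorem 1. ∎

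*Proof of Proposition 1(2).* Give each candidate pair $(u,u')\in B\times B'$ the score
$$\sum_j\omega(u,j)\,\omega'(u',j)\,\langle Z_j,Z'_j\rangle,$$
and output a maximizer. Given $x$ and the true messages, the summands are independent and lie in $[-2,2]$. Their mean is $\gamma\gamma'$ for the true pair and 0 for every other pair. By Hoeffding's inequality, each score falls on the wrong side of $K\gamma\gamma'/2$ with probability at most $e^{-K\gamma^2\gamma'^2/32}$. A union bound finishes the proof. ∎

### A.6 Proof of Theorem 4

Consider first the mechanism that reveals $x_1$ with probability $\delta$ and otherwise reveals nothing. It has $\alpha(\mathcal R)=\delta$ and $\alpha(\mathcal R^n)=1-(1-\delta)^n\ge c\min\{1,\Delta\}$. So we may assume $\Delta\le1$. For a small constant $c_1$, put
$$\ell=\lceil\log2d\rceil,\qquad\gamma=c_1\Delta/\ell^{3/2},\qquad w=\min\{1,\gamma^{3/2}d^{1/4}\}.$$
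It remains to achieve advantage $cw$ when $w>\Delta$.

Let $\mathcal M$ output a bit whose mean is $\frac12+(N-d/2)/\sqrt d$, clipped to $[0,1]$. Then $\alpha_{\rm adj}(\mathcal M)\le d^{-1/2}$. By the central limit theorem, $\mathcal M(1|\cdot)$ has deviation at least an absolute constant $c_0>0$ under the uniform prior.

Choose $C_1\ge1$ with $2e^{-C_1/32}\le c_0/2$. Set $\gamma'=\gamma/w\le c_1$ and $K=\lceil C_1/(\gamma\gamma')^2\rceil$. Since $w^4\le\gamma^6d$,
$$w^2K/d\le2C_1\gamma^2.\tag{2}$$
In particular $K/d\le2C_1c_1^2$, so $K\le d$ and $\gamma'\le1/2$ when $c_1$ is small.

Let $\mathcal M_0$ be a mechanism with a single output. The mechanism $\mathcal R$ runs $\operatorname{Lock}(\mathcal M_0,\gamma)$ with probability $1/n$, runs $\operatorname{Lock}(\mathcal M,\gamma')$ with probability $w/n$, and otherwise reveals nothing. It announces which case occurred. By convexity, Proposition 1 and (2),
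$$\alpha(\mathcal R)\le\frac{C\ell^{3/2}}n\Big(\gamma+w\gamma'+w\sqrt{K/d}\Big)\le\delta$$
when $c_1$ is small enough.

Let $E$ be the event that both locks occur among the $n$ observations. Its probability does not depend on $x$. Splitting the observations into two groups of at least $n/3$ shows that $\Pr(E)\ge(1-e^{-1/3})(1-e^{-w/3})\ge cw$.

Accept if $E$ occurs and the first outputs of the two kinds decode to the bit 1. By Proposition 1(2), the test function is $\Pr(E)\big(\mathcal M(1|x)+r(x)\big)$ with $|r|\le c_0/2$. Theorem 1 gives $\alpha(\mathcal R^n)\ge c_0\Pr(E)$. ∎

### A.7 Proofs of Theorem 5 and Corollary 1

Put $\gamma=c_1\delta/\ell^{3/2}$ and $K=\lceil64\ell/\gamma^4\rceil$, with $c_1$ small. If the constant in the hypothesis is at most $c_1^3/9$, then $\alpha_{\rm adj}(\mathcal M)\sqrt K\le\gamma$.

If $K>d$, take $\mathcal R=\mathcal M$. Theorem 1 and (F1) give $\alpha(\mathcal M)\le\alpha_{\rm adj}(\mathcal M)\sqrt d\le\delta$.

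If $K\le d$, take $\mathcal R=\operatorname{Lock}(\mathcal M,\gamma)$. Proposition 1 gives $\alpha(\mathcal R)\le\delta$. The two messages are independent outputs of $\mathcal M$, and decoding fails with probability at most $|B|^2e^{-2\ell}\le d^{-2}$. This proves Theorem 5. ∎

The first part of Corollary 1 follows from Theorem 3. For the second, let $\mathcal M$ output a bit with clipped mean $\frac12+(N-d/2)\log d/\sqrt d$. On a uniform database it equals the majority bit with probability $1-o(1)$. For large $d$, Theorem 5 applies to it with $\delta=Cd^{-1/6}\log^2d$. ∎
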